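# A short proof of the uniqueness theorem for quaternionic neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kobayashi's uniqueness theorem concerns three-layered quaternionic neural networks without hidden bias terms. It says that an irreducible network is determined by its input–output map, up to a finite group of symmetries. We give a short, self-contained proof for the standard model, whose activation function is the split hyperbolic tangent. The input is moved along the conjugate of a longest weight vector. One inequality shows that the high-order derivatives in this direction single out one hidden neuron, which can then be removed. The proof needs no linear independence theorem, no generic direction and no reduction to real-valued networks.

**Keywords:** Neural networks; Quaternion; Irreducibility; Uniqueness theorem

## 1. Introduction

A quaternionic neural network treats four real signals as a single number. Feedforward networks of this kind were developed by Nitta [1] and by Arena et al. [2]. Their activation functions are split, that is, one real function is applied to each of the four components.

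A uniqueness theorem identifies the parameters that give the same input–output (I/O) map. Sussmann obtained such a theorem for real-valued networks [3], and Fukumizu and Amari related redundant parameters to plateaus in learning [4]. Nitta treated complex-valued networks without hidden bias terms [5]. Kobayashi showed that such terms cause additional redundancy in the complex case [6]. He later proved the uniqueness theorem for quaternionic networks without hidden bias terms [7], noting that its proof was harder than the real and complex ones.

The established route to uniqueness passes through the linear independence of real neurons. Sussmann's independence lemma is the tool set up in [7, Section 2], and the recent elementary proof of the real theorem by Bioli et al. also starts from an independence result [8]. In the present work, we bypass this step. The proof consists of two lemmas of a few lines each and one induction, and it is the same for real, complex and quaternionic weights.

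The closest earlier arguments concern real neurons. The use of infinitely many non-zero derivatives at the origin goes back at least to Albertini, Sontag and Maillot [9]. Zhang et al. [10, Proposition 2] and Kurumadani [11, Proposition A.1] compare Taylor coefficients along a generic line, and the latter isolates the largest slope by letting the order tend to infinity. We borrow that limit. We combine it with the familiar fact that, in a finite set of Euclidean vectors, a longest vector has a strictly larger inner product with itself than with any other. Our contribution is the observation that this explicit direction isolates a whole quaternionic neuron at once.

The text of [7] was available to us only up to the beginning of its Section 3.1. That part specifies the main theorem as the quaternionic version of Theorem 1 below. Our quaternionic definitions are therefore those of the standard split model and are not quoted from [7]. Likewise, our comparison is with the route through Sussmann's lemma, not with the details of [7, Section 4].

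Section 2 recalls the real case and the usual method. Section 3 defines the quaternionic networks, Section 4 contains the proof, and Section 5 concludes.

## 2. Real-valued neural networks

All networks below have $m$ inputs, $n\ge 0$ hidden neurons without bias terms, and one output. The next two definitions apply to every number system.

**Definition 1.** Networks are *I/O-equivalent* when their outputs agree for every input.

**Definition 2.** A network is *minimal* when no I/O-equivalent network has fewer hidden neurons.

A real-valued network computes

$$\mu(\mathbf x)=c_0+\sum_{a=1}^n c_a\tanh(\mathbf w_a\cdot\mathbf x).$$

It is *irreducible* when $c_a\neq0$ and $\mathbf w_a\ne\mathbf 0$ for $1\le a\le n$, and $\mathbf w_a\neq\pm\mathbf w_b$ for $a\neq b$.

**Theorem 1** (Sussmann [3]). *Two irreducible, I/O-equivalent real-valued networks differ only in the order of their hidden neurons and by sign changes $(c_a,\mathbf w_a)\mapsto(-c_a,-\mathbf w_a)$.*

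Sussmann's lemma says that $1$ and the functions $\tanh(\mathbf w_a\cdot\mathbf x)$ of an irreducible network are linearly independent. A complete proof of the quaternionic theorem by this route has four stages.

1. Split each quaternionic neuron into four real neurons, and check that the resulting linear forms are non-zero and distinct up to sign.
2. Find a line on which they keep these properties, by avoiding finitely many hyperplanes.
3. Prove independence on that line, for example by a limit and an induction on the slopes.
4. Apply independence to the difference of the two networks, and match the quaternionic neurons.

Our proof keeps only a limit and an induction, as in stage 3. One inequality replaces stages 1 and 2, and the induction itself does the matching. Neither Theorem 1 nor Sussmann's lemma is used.

## 3. Quaternionic neural networks

### 3.1. Quaternion

Let $\mathbf H$ be the algebra of quaternions, with $i^2=j^2=k^2=ijk=-1$. The *components* of $q=\alpha+\beta i+\gamma j+\delta k$ are the real numbers $\alpha,\beta,\gamma,\delta$. We write $\operatorname{Re}q=\alpha$, $\bar q=\alpha-\beta i-\gamma j-\delta k$ and $|q|^2=q\bar q$. Recall that $\overline{pq}=\bar q\,\bar p$.

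The set

$$\Lambda=\{\pm1,\pm i,\pm j,\pm k\}$$

is a multiplicative group. Multiplying $q$ by an element of $\Lambda$ permutes its components up to sign. Moreover,

$$\{\operatorname{Re}(q\bar\rho):\rho\in\Lambda\}=\{\pm\alpha,\pm\beta,\pm\gamma,\pm\delta\}.\tag{1}$$

For $\mathbf v,\mathbf w\in\mathbf H^m$, put $\mathbf v\cdot\mathbf w=\sum_b v_bw_b$, $\bar{\mathbf w}=(\bar w_1,\dots,\bar w_m)$ and $\|\mathbf w\|^2=\mathbf w\cdot\bar{\mathbf w}$. For $\rho\in\Lambda$, expanding each $|v_b-\rho w_b|^2$ gives

$$\|\mathbf v-\rho\mathbf w\|^2=\|\mathbf v\|^2+\|\mathbf w\|^2-2\operatorname{Re}\big((\mathbf v\cdot\bar{\mathbf w})\bar\rho\big).\tag{2}$$

### 3.2. Network model

The activation function is

$$f(q)=\tanh\alpha+(\tanh\beta)\,i+(\tanh\gamma)\,j+(\tanh\delta)\,k .$$

A quaternionic network has an output bias $c_0\in\mathbf H$ and hidden neurons $(c_a,\mathbf w_a)\in\mathbf H\times\mathbf H^m$, $1\le a\le n$. Its I/O map is

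$$\mu(\mathbf x)=c_0+\sum_{a=1}^n c_a f(\mathbf w_a\cdot\mathbf x),\qquad \mathbf x\in\mathbf H^m.\tag{3}$$

Since $\tanh$ is odd, $f$ commutes with signed permutations of the components. In particular,

$$f(\rho q)=\rho f(q)\qquad(\rho\in\Lambda).\tag{4}$$

### 3.3. Reducibility and equivalence

**Definition 3.** Vectors $\mathbf v$ and $\mathbf w$ are *$\Lambda$-equivalent* when $\mathbf v=\rho\mathbf w$ for some $\rho\in\Lambda$.

**Definition 4.** The network (3) is *irreducible* when $c_a\ne0$ and $\mathbf w_a\neq\mathbf 0$ for $1\le a\le n$, and no two hidden neurons have $\Lambda$-equivalent weight vectors. Otherwise it is *reducible*.

**Proposition 1.** *Every minimal network is irreducible.*

**Proof.** A neuron with $c_a=0$ or $\mathbf w_a=\mathbf 0$ contributes nothing and can be deleted. If $\mathbf w_b=\rho\mathbf w_a$ with $a\neq b$ and $\rho\in\Lambda$, then by (4) the single neuron $(c_a+c_b\rho,\mathbf w_a)$ can replace neurons $a$ and $b$. □

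**Definition 5.** Two networks are *equivalent* when a finite sequence of the following operations turns one into the other.

1. Replace a hidden neuron $(c_a,\mathbf w_a)$ by $(c_a\rho,\rho^{-1}\mathbf w_a)$, where $\rho\in\Lambda$.
2. Interchange two hidden neurons.

These operations generate a group of order $8^nn!$. They preserve irreducibility and, by (4), the I/O map.

## 4. Uniqueness theorem

For $q=\alpha+\beta i+\gamma j+\delta k$ and an integer $r\geq1$, define the componentwise power

$$q^{[r]}=\alpha^r+\beta^r i+\gamma^r j+\delta^r k .$$

For a real variable $t$, the chain rule gives

$$\frac{d^r}{dt^r}f(tq)\Big|_{t=0}=\tanh^{(r)}(0)\;q^{[r]}.\tag{5}$$

**Lemma 1.** *There are infinitely many odd $r$ with $\tanh^{(r)}(0)\ne0$.*

**Proof.** The Taylor series $T=t-t^3/3+\cdots$ of $\tanh$ contains only odd powers and satisfies $T'=1-T^2$. If $T$ were a polynomial of degree $d\geq1$, the two sides would have the different degrees $d-1$ and $2d$. □

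**Lemma 2.** *Let $\mathbf w\neq\mathbf 0$ and $\|\mathbf v\|\le\|\mathbf w\|$, and put $q=(\mathbf v\cdot\bar{\mathbf w})/\|\mathbf w\|^2$. As $r\to\infty$ through odd integers,*

$$q^{[r]}\longrightarrow\begin{cases}\rho&\text{if }\mathbf v=\rho\mathbf w\text{ with }\rho\in\Lambda,\\[2pt] 0&\text{if }\mathbf v\text{ is not }\Lambda\text{-equivalent to }\mathbf w.\end{cases}$$

**Proof.** In the first case $q=\rho$, whose components $0,\pm1$ are unchanged by odd powers. In the second case, (2) gives

$$0<\|\mathbf v-\rho\mathbf w\|^2\le2\|\mathbf w\|^2\big(1-\operatorname{Re}(q\bar\rho)\big)\qquad\text{for every }\rho\in\Lambda.\tag{6}$$

By (1), all four components of $q$ lie in $(-1,1)$, so their powers tend to $0$. □

**Theorem 2** (Uniqueness theorem). *Let $N$ and $N'$ be irreducible quaternionic networks of the form (3), with $n$ and $n'$ hidden neurons. If they are I/O-equivalent, then $n=n'$ and they are equivalent.*

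**Proof.** We mark the parameters of $N'$ with primes and use induction on $n+n'$. If $n+n'=0$, the hypothesis says that $c_0=c_0'$, so $N=N'$.

Otherwise, choose a longest vector among the weight vectors of both networks. By symmetry and renumbering, we may assume that it is the vector $\mathbf w_1$ of $N$. It is non-zero by irreducibility. Put

$$\mathbf u=\bar{\mathbf w}_1/\|\mathbf w_1\|^2,\qquad q_a=\mathbf w_a\cdot\mathbf u,\qquad q_b'=\mathbf w'_b\cdot\mathbf u .$$

The two outputs agree at $\mathbf x=t\mathbf u$ for all real $t$. Differentiate $r$ times at $t=0$, with $r$ as in Lemma 1, and divide by $\tanh^{(r)}(0)$. By (5),

$$\sum_{a=1}^{n}c_a\,q_a^{[r]}=\sum_{b=1}^{n'}c'_b\,(q'_b)^{[r]}.\tag{7}$$

Let $r\to\infty$ through these values, and apply Lemma 2 with $\mathbf w=\mathbf w_1$ to every term. Since $N$ is irreducible, the left side tends to $c_1\neq0$. Hence some term on the right has a non-zero limit, which means that $\mathbf w'_b=\rho\mathbf w_1$ for some $b$ and some $\rho\in\Lambda$. Since $N'$ is irreducible, there is only one such $b$. The limit of (7) is therefore

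$$c_1=c'_b\,\rho .$$

Thus the first operation of Definition 5 turns $(c'_b,\mathbf w'_b)$ into $(c_1,\mathbf w_1)$, and the second moves it to the first position. Delete this common neuron from both networks. The remaining networks are irreducible and I/O-equivalent. By induction, $n-1=n'-1$ and they are equivalent. Restoring the common neuron shows that $N$ and $N'$ are equivalent. □

**Corollary 1.** *A network of the form (3) is minimal if and only if it is irreducible.*

**Proof.** One direction is Proposition 1. Conversely, let $N$ be irreducible, and choose an I/O-equivalent network $N'$ with as few hidden neurons as possible. Then $N'$ is irreducible by Proposition 1, and $n=n'$ by Theorem 2. □

**Remark 1.** The proof needs equality of the I/O maps only near $\mathbf x=\mathbf 0$. It also allows $\tanh$ to be replaced by any odd smooth function with infinitely many non-zero derivatives at $0$. Taking real numbers with $\Lambda=\{\pm1\}$, or complex numbers with $\Lambda=\{\pm1,\pm i\}$, gives the real and complex theorems without hidden bias terms.

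**Remark 2.** The model in which all weights multiply from the right is covered as well. Since $f(\bar q)=\overline{f(q)}$, we have

$$\overline{f(\mathbf x\cdot\mathbf w)\,c}=\bar c\,f(\bar{\mathbf w}\cdot\bar{\mathbf x}).$$

Conjugating the inputs, output and parameters therefore converts that model into (3). Theorem 2 holds for it with the order of the products in Definitions 3 and 5 reversed.

**Remark 3.** The exclusion of hidden bias terms, which is also made in [7], cannot simply be dropped. Comparing components gives

$$f(x)+f(x+1+i)=f(x+1)+f(x+i),$$

although no two of the four weight–bias pairs are $\Lambda$-equivalent. This is the kind of redundancy that Kobayashi found for complex-valued networks [6].

## 5. Conclusion

We have proved the uniqueness theorem for three-layered quaternionic networks with the split hyperbolic tangent and no hidden bias terms, using only the expansion of a squared distance and one-variable calculus. Along the conjugate of a longest weight vector, inequality (6) makes every inequivalent neuron negligible in the high-order derivatives. The surviving neuron must occur in both networks, up to a factor in $\Lambda$, and can be removed. With this choice of direction, the quaternionic theorem takes no more work than the real one.
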